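# "Joint Writing on Dirty Paper and Dirty Tape" and the Multiple Access Dirty Tape Channel: Tight Converses for Weak Interference

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the two-user Gaussian channel $Y=X_1+X_2+S+Z$ with unit noise power and fixed input powers $P_1,P_2>0$, as the power $P_s$ of the Gaussian interference tends to zero. Khosravi-Farsani, Akhbari and Aref gave inner bounds for two scenarios, and we determine how far these can be improved in this regime. In the first scenario, transmitter-1 knows the interference noncausally and transmitter-2 knows it causally. With $P=P_1+P_2$, the sum capacity is shown to be $\frac12\log(1+P)-\frac{P_2P_s}{2(1+P)(1+2P)}+O(P_s^{4/3})$. Time division with joint cleaning attains this expansion. The earlier region does not, even with generalized dirty paper coding. We also find the first-order term of the maximum weighted sum rate for every fixed pair of positive weights. In the second scenario, both transmitters know the interference causally. Here the whole capacity region lies within $e^{-\kappa/P_s}$ of the earlier region, for some $\kappa>0$ and all small $P_s$.

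## I. Introduction

The capacity of a single user channel whose state is known to the transmitter was found by Shannon [1] for causal knowledge, and by Gel'fand and Pinsker [2] for noncausal knowledge. For the Gaussian *Dirty Paper Channel* (DPC), Costa [3] proved that noncausally known interference costs nothing. Its causal counterpart is the *Dirty Tape Channel* (DTC). The standard schemes for the DTC are Willems' compensation [4], which subtracts a multiple of the interference, and the lattice strategies of [5].

For the Gaussian Multiple Access Channel (MAC), interference known noncausally to both users again costs nothing [6]. When one user is uninformed, Kotagiri and Laneman [7] proposed *Generalized Dirty Paper Coding* (GDPC), and Yang, *et al*, [8] proved that it achieves the sum capacity. Zaidi, *et al*, [9] solved a model with degraded message sets in which the second user knows the state strictly causally. With independent messages and causal knowledge, much less is known. Lapidoth and Steinberg [10] showed that Shannon strategies can be suboptimal, because the users can cooperate in describing past states. Lapidoth and Ni [11] recently solved the version in which the receiver must also recover the state, and they note that the original problem remains open.

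Khosravi-Farsani, Akhbari and Aref [12] extended compensation to the Gaussian MAC. They also introduced *joint writing on dirty paper and dirty tape*, in which one user is noncausal and the other causal. The only outer bound in [12] is the interference-free region.

In this paper, we prove converses for both scenarios of [12] that are tight for weak interference. For joint writing with unit noise power, write the sum rate as $\frac12\log(1+P)-\ell P_s+o(P_s)$. The coefficient $\ell$ is as follows:

| | $\ell$ |
|---|---|
| Region of [12, Theorem 5] | $\dfrac{P_2}{2(1+P)^2}$ |
| The same region with GDPC, as suggested in [12] | $\dfrac{P_2}{2(1+P)(1+P+P_2)}$ |
| Sum capacity (Theorem 1) | $\dfrac{P_2}{2(1+P)(1+2P)}$ |

So the first-order loss of [12] can be divided by $(1+2P)/(1+P)$, a factor that approaches two at high power, and by no more. For fixed unequal weights, we show that GDPC with compensation is optimal to first order. When both users are causal, Theorem 2 shows that the region of [12, Theorem 3] is optimal to every order in $P_s$. The converses cover all encoders, including those that use past states.

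The main difficulty is that the users can add any function of the interference coherently. For joint writing, we bound the value of this cooperation by how well the receiver can estimate the causal user's input. We use the I-MMSE relation [13] and the known principle that good codes have Gaussian-like estimation error [14]. We also use a correlation inequality, proved by duplicating variables in the manner of Ginibre [15]. For two causal users, we compare entropies by optimal transport, an idea applied to converses by Polyanskiy and Wu [16] and in [8].

Section II defines the models, and Section III gives the results and their proofs.

## II. Channel Models and Definitions

*Definition 1:* The channel is
$$Y_t=X_{1,t}+X_{2,t}+S_t+Z_t,\qquad t=1,\dots,n,$$
where $S_t\sim\mathcal N(0,Q)$ and $Z_t\sim\mathcal N(0,1)$ are independent i.i.d. sequences, and $Q\triangleq P_s$. The messages $W=(W_1,W_2)$ are uniform, and independent of each other and of these sequences. The inputs satisfy $\frac1n\sum_t\mathbb E X_{k,t}^2\le P_k$. The receiver observes only $Y^n$.

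*Definition 2:* In *joint writing*, $X_{1,t}$ is a function of $(W_1,S^n)$ and $X_{2,t}$ is a function of $(W_2,S^t)$. In the *multiple access DTC*, $X_{k,t}$ is a function of $(W_k,S^t)$ for both $k$. Capacity regions are defined with vanishing average error probability.

Logarithms are natural. Denote $M=1+P$ and $M_k=1+P_k$. Bold letters are $n$-vectors, with $\langle\mathbf A,\mathbf B\rangle=\frac1n\sum_t\mathbb E A_tB_t$ and $\|\mathbf A\|^2=\langle \mathbf A,\mathbf A\rangle$.

Let $\{i,j\}=\{1,2\}$ and $0<\mu\le1$. By Fano's inequality, the weighted rate $R_i+\mu R_j$ of an achievable pair is at most the supremum, over $n$ and the encoders, of
$$F=\tfrac1n\big[(1-\mu)I(W_i;\mathbf Y|W_j)+\mu I(W;\mathbf Y)\big]
=\tfrac1n\big[(1-\mu)h(\mathbf Y|W_j)+\mu h(\mathbf Y)-h(\mathbf Y|W)\big].\tag{1}$$
Without interference, the maximum weighted rate is
$$C_{i,\mu}=\tfrac{1-\mu}2\log M_i+\tfrac\mu2\log M .$$

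We use the I-MMSE relation [13] in the following form. If $V$ is a square-integrable vector and $G$ is standard Gaussian and independent of $(V,H)$, then
$$I(V;\sqrt sV+G|H)=\tfrac12\int_0^s\mathbb E\big|V-\mathbb E[V|\sqrt uV+G,H]\big|^2du.\tag{2}$$
In particular, the left side is concave in $s$.

## III. Main Results

Achievable rates for joint writing are derived in Section III-A, and the matching converse in Section III-B. The multiple access DTC is treated in Section III-C.

*III-A) Achievable rates for joint writing on DPC and DTC:*

Denote
$$\lambda_i=\frac{1-\mu}{M_i}+\frac\mu M,\qquad \lambda_j=\frac\mu M,\qquad \Lambda=\frac1{\lambda_1}+\frac1{\lambda_2},$$
$$\Gamma_1=\frac{MM_1}{\mu P_2},\qquad \Gamma_2=\frac{M(\mu M+P_1P_2)}{\mu P_2M_2},$$
and
$$\ell_{i,\mu}=\frac1{2(\Lambda+\Gamma_i)}\quad(\mu<1),\qquad\quad \ell_{i,1}=\frac{P_2}{2M(1+2P)}.\tag{3}$$

*Proposition 1:* For fixed $P_1,P_2>0$ and $\mu\in(0,1]$, joint writing achieves $R_i+\mu R_j\ge C_{i,\mu}-\ell_{i,\mu}Q-O(Q^2)$ as $Q\to0$.

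*Proof:* For $\mu=1$, use two modes, and let $\tau=P_2/P$. During a fraction $\tau$ of the time, send $X_1=-\beta S$ and $X_2=U_2-\beta S$, where $U_2$ is a Gaussian codeword of power $P-\beta^2Q$. During the remaining time, transmitter-2 is silent and transmitter-1 spends the rest of its energy on Costa's scheme. The sum rate is
$$\frac\tau2\log\Big(1+\frac{P-\beta^2Q}{1+(1-2\beta)^2Q}\Big)+\frac{1-\tau}2\log\Big(M-\frac{\tau\beta^2Q}{1-\tau}\Big),$$
which equals
$$\tfrac12\log M-\frac{\tau Q}{2M}\big[2\beta^2+P(1-2\beta)^2\big]+O(Q^2).$$
At $\beta=P/(1+2P)$ the bracket is $P/(1+2P)$, as required.

For $\mu<1$, let $p_k=P_k-\beta_k^2Q$ and $r=1-\beta_1-\beta_2$. Take $X_k=V_k-\beta_kS$, with $V_k\sim\mathcal N(0,p_k)$ independent of each other and of $S$. By [12, Theorem 4] in its Gaussian form, with $U_1=V_1+\alpha S$ and $U_2=V_2$, the region
$$\begin{aligned}R_1&\le\tfrac12\log\frac{1+p_1+r^2Q}{\nu},\qquad
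R_2\le\tfrac12\log\Big(1+\frac{p_2(1+\alpha^2Q/p_1)}\nu\Big),\\
R_1+R_2&\le\tfrac12\log\frac{1+p_1+p_2+r^2Q}\nu\end{aligned}\tag{4}$$
is achievable, where $\nu=1+(r-\alpha)^2Q+\alpha^2Q/p_1$. This is GDPC with compensation, and $\beta_1=0$ gives [12, Theorem 5].

For fixed parameters, the corner of (4) that favors user $i$ has weighted rate
$$C_{i,\mu}-\tfrac Q2\big(\lambda_1\beta_1^2+\lambda_2\beta_2^2+\psi_i\big)+O(Q^2),$$
where
$$\psi_1=(r-\alpha)^2+\frac{\alpha^2}{P_1}-\lambda_1r^2,\qquad
\psi_2=\frac{P_2+\mu}{M_2}(r-\alpha)^2+\frac{\mu\alpha^2}{P_1}-\frac{\mu r^2}M .$$
Direct calculation gives $\min_\alpha\psi_i=r^2/\Gamma_i$. Minimizing next over $\beta_1+\beta_2+r=1$ gives $1/(\Lambda+\Gamma_i)$. ∎

*Remark:* The first two rows of the table also follow from (4). With the best $\alpha$, its sum bound is $\frac12\log v$, where
$$M-v=Q\Big[\beta_1^2+\beta_2^2+r^2\Big(\frac v{1+p_1}-1\Big)\Big].$$
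At the optimum $v\ge M-O(Q)$, so the coefficient of $r^2$ is at least $P_2/M_1-O(Q)$. For fixed parameters it is $P_2/M_1+O(Q)$. The smallest value of the bracket is therefore $P_2/(M+P_2)+O(Q)$, or $P_2/M+O(Q)$ if $\beta_1=0$ is imposed.

*III-B) The converse for joint writing on DPC and DTC:*

We need three lemmas. The first says that a variable cannot move the mean of the output much without revealing itself.

*Lemma 1:* For a square-integrable real $Y$, arbitrary $S,H$, and $A,v>0$,
$$\mathbb E\big(\mathbb E[Y|S,H]-\mathbb E[Y|H]\big)^2\le4A^2I(S;Y|H)+2\,\mathbb E[Y^2;|Y|>A],\tag{5}$$
$$\mathbb E[Y^2;|Y|>A]\le4v\,D(P_Y\|\mathcal N(0,v))+6v\,e^{-A^2/(4v)}.\tag{6}$$

*Proof:* Write $Y=Y'+Y''$ with $Y'=Y1\{|Y|\le A\}$. By Pinsker's inequality, the left side of (5) with $Y'$ in place of $Y$ is at most $2A^2I(S;Y|H)$. With $Y''$ it is at most $\mathbb EY''^2$. This gives (5).

For (6), apply $\mathbb E_Pf\le D(P\|P')+\log\mathbb E_{P'}e^f$ with $P'=\mathcal N(0,v)$ and $f(y)=y^21\{|y|>A\}/(4v)$. Here $\mathbb E_{P'}e^f\le1+\sqrt2\,e^{-A^2/(4v)}$. ∎

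*Lemma 2:* Let $S\sim\mathcal N(0,Q)$ and $0<\theta\le\mu\le1$. Let $H_0$ be a function of $H_1$, let $H_1$ be a function of $H_2$, and let $\zeta$ be a square-integrable function of $H_2$. With $\zeta_k=\mathbb E[\zeta|H_k,S]$, denote
$$J=\theta I(S;H_0)+\mu I(S;H_1|H_0)+I(S;H_2|H_1),$$
$$\Phi=\big(\tfrac1\theta-\tfrac1\mu\big)\mathbb E\zeta_0^2+\big(\tfrac1\mu-1\big)\mathbb E\zeta_1^2+\mathbb E\zeta^2 .$$
Then $(\mathbb E S\zeta)^2\le2QJ\Phi$.

*Proof:* Let $O_s=\sqrt sS+G$, with $G$ standard Gaussian and independent of everything else. For $k=0,1,2$, put $\hat S_k=\mathbb E[S|O_s,H_k]$ and $z_k=\mathbb E[\zeta|O_s,H_k]$. Also put $\hat S_{-1}=\mathbb E[S|O_s]$ and $z_{-1}=0$, and let $H_{-1}$ be constant.

Let $d_k(s)=\mathbb E(\hat S_k-\hat S_{k-1})^2$. By (2) and data processing,
$$\tfrac12\int_0^sd_k(u)\,du=I(O_s;H_k|H_{k-1})\le I(S;H_k|H_{k-1}).\tag{7}$$
Since $\hat S_{-1}=\sqrt sQ\,O_s/(1+sQ)$, orthogonality gives
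$$\frac{\mathbb ES\zeta}{1+sQ}=\mathbb E(\hat S_2-\hat S_{-1})\zeta=\sum_{k=0}^2\mathbb E(\hat S_k-\hat S_{k-1})(z_k-z_{k-1}).$$
By the Cauchy–Schwarz inequality, the square of this is at most
$$(\theta d_0+\mu d_1+d_2)\Big(\frac{\mathbb Ez_0^2}\theta+\frac{\mathbb Ez_1^2-\mathbb Ez_0^2}\mu+\mathbb E\zeta^2-\mathbb Ez_1^2\Big).$$
The second factor is at most $\Phi$, because $\mathbb Ez_k^2\le\mathbb E\zeta_k^2$. Now integrate over $s>0$, using (7) and $\int_0^\infty(1+sQ)^{-2}ds=1/Q$. ∎

*Lemma 3:* Let $\mathbf V_1,\mathbf V_2$ be independent, zero mean and square-integrable. Let $\mathbf O$ be their sum plus independent white Gaussian noise of power $N>0$. Then
$$\big\langle\mathbb E[\mathbf V_1|\mathbf O],\,\mathbb E[\mathbf V_2|\mathbf O]\big\rangle\ge0 .$$

*Proof:* Given $\mathbf O=y$, draw two independent samples $(a,b)$ and $(a',b')$ from the posterior law of $(\mathbf V_1,\mathbf V_2)$. Relative to the product of the four priors, their density is proportional to $e^{-E/(2N)}$, where
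$$\begin{aligned}E&=|y-a-b|^2+|y-a'-b'|^2\\&=2\Big|y-\frac{a+a'+b+b'}2\Big|^2+\frac{|a-a'|^2+|b-b'|^2}2+\omega\end{aligned}$$
and $\omega=(a-a')\cdot(b-b')$. Exchanging $b$ and $b'$ preserves the priors and the first two terms, and changes the sign of $\omega$. As $\omega(e^{-\omega/(2N)}-e^{\omega/(2N)})\le0$, we get $\mathbb E[\omega|\mathbf O]\le0$. Finally,
$$\frac{\mathbb E\omega}{2n}=\langle\mathbf V_1,\mathbf V_2\rangle-\big\langle\mathbb E[\mathbf V_1|\mathbf O],\mathbb E[\mathbf V_2|\mathbf O]\big\rangle,$$
and the first term on the right is zero. ∎

Equality holds in Lemma 3 when the two vectors occupy disjoint time slots. This is why time division turns out to be optimal for the sum rate.

*Theorem 1:* Fix $P_1,P_2>0$, $i\in\{1,2\}$ and $\mu\in(0,1]$. As $Q\to0$, the maximum of $R_i+\mu R_j$ over the capacity region of joint writing is
$$C_{i,\mu}-\ell_{i,\mu}Q+O(Q^{4/3}),$$
with $\ell_{i,\mu}$ given by (3). In particular, the sum capacity is
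$$\frac12\log(1+P)-\frac{P_2\,Q}{2(1+P)(1+2P)}+O(Q^{4/3}).$$

*Proof:* Achievability is Proposition 1. For the converse, fix any $n$ and any encoders, and let $L=C_{i,\mu}-F$ and $\eta=Q^{1/3}$. We show that $L\ge\ell_{i,\mu}Q-O(\eta Q)$, where all implied constants depend only on $P_1,P_2,\mu$. Since $\ell_{i,\mu}<1$, we may assume $L\le Q$.

*Step 1: The code is nearly Gaussian.* Define
$$\mathbf m_k=\mathbb E[\mathbf X_k|\mathbf S],\quad \mathbf V_k=\mathbf X_k-\mathbf m_k,\quad \mathbf m=\mathbf S+\mathbf m_1+\mathbf m_2,\quad \mathbf V=\mathbf V_1+\mathbf V_2 .$$
Then $\mathbf Y=\mathbf m+\mathbf V+\mathbf Z$, and $p_k\triangleq\|\mathbf V_k\|^2\le P_k-\|\mathbf m_k\|^2$. Given $\mathbf S$, the vectors $\mathbf V_1,\mathbf V_2$ are independent with zero mean. Revealing $\mathbf S$ to the receiver gives
$$\tfrac1nI(W;\mathbf Y)\le\tfrac1nI(\mathbf V;\mathbf V+\mathbf Z|\mathbf S)\le\tfrac12\log(1+p_1+p_2)\le\tfrac12\log M,\tag{8}$$
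$$\tfrac1nI(W_i;\mathbf Y|W_j)\le\tfrac1nI(\mathbf V_i;\mathbf V_i+\mathbf Z|\mathbf S)\le\tfrac12\log M_i .\tag{9}$$
As $L\le Q$, all terms of (8) agree to within $O(Q)$. So do those of (9) when $\mu<1$. Hence $P_k-p_k$, $\|\mathbf m_k\|^2$ and $\|\mathbf m\|^2$ are $O(Q)$, and $\|\mathbf Y\|^2=M+O(Q)$. Since $h(\mathbf Y)=h(\mathbf Z)+I(W;\mathbf Y)+I(\mathbf S;\mathbf Y|W)$, it follows that
$$\tfrac1nI(\mathbf S;\mathbf Y|W)+\tfrac1nD\big(P_{\mathbf Y}\|\mathcal N(0,M)^{\otimes n}\big)=O(Q).\tag{10}$$

For $N\ge1$, let $\mathbf Z_N=\mathbf Z+\sqrt{N-1}\,\mathbf G$, with $\mathbf G$ an independent standard Gaussian vector, and denote
$$e(N)=\Big\|\mathbb E[\mathbf V|\mathbf V+\mathbf Z_N,\mathbf S]-\frac P{P+N}(\mathbf V+\mathbf Z_N)\Big\|^2 .$$
This is the excess of the linear estimator's error over the minimum error, and the linear estimator's error is at most $PN/(P+N)$. So (2) and (8) give
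$$\tfrac12\int_1^\infty \frac{e(N)}{N^2}\,dN\le\tfrac12\log M-\tfrac1nI(\mathbf V;\mathbf V+\mathbf Z|\mathbf S)=O(Q).$$
If $\mu<1$, the same holds for $e_i(N)$, defined with $\mathbf V_i,P_i$ in place of $\mathbf V,P$. We can therefore fix $N\in[1,1+\eta]$ such that
$$e(N)=O(\eta^2),\qquad\text{and also } e_i(N)=O(\eta^2)\text{ if }\mu<1.\tag{11}$$
Let $\tilde{\mathbf Y}=\mathbf m+\mathbf V+\mathbf Z_N$, a slightly degraded output.

*Step 2: A lower bound on the loss.* Denote
$$I_0=\tfrac1nI(\mathbf S;\tilde{\mathbf Y}),\qquad I_1=\tfrac1nI(\mathbf S;\tilde{\mathbf Y}|W_j),\qquad I_2=\tfrac1nI(\mathbf S;\tilde{\mathbf Y}|W).$$
Then $I_0\le I_1\le I_2=O(Q)$ by (10), and $\frac1nh(\mathbf Y|W)\ge\frac12\log2\pi e+I_2$. By the conditional entropy power inequality [17],
$$\frac{e^{2h(\mathbf Y|W_j)/n}}{2\pi e}\le\frac{e^{2h(\tilde{\mathbf Y}|W_j)/n}}{2\pi e}-(N-1)\le(N+p_i)e^{2I_1}-(N-1).$$
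The right side is at most $(1+p_i)e^{2I_1}(1+2\eta I_1)$. Arguing in the same way for $h(\mathbf Y)$, and also bounding it by the second moment, we obtain
$$\begin{aligned}\tfrac1nh(\mathbf Y|W_j)&\le\tfrac12\log2\pi e(1+p_i)+(1+\eta)I_1,\\
\tfrac1nh(\mathbf Y)&\le\tfrac12\log2\pi e(1+p_1+p_2)+(1+\eta)I_0,\\
\tfrac1nh(\mathbf Y)&\le\tfrac12\log2\pi e(1+p_1+p_2+\|\mathbf m\|^2).\end{aligned}$$
Put $\theta=M/\Lambda<\mu$, and substitute these bounds in (1) with weights $1-\mu$, $\mu-\theta$ and $\theta$. Using $\log x\le x-1$,
$$L\ge\tfrac12\big(\lambda_1\|\mathbf m_1\|^2+\lambda_2\|\mathbf m_2\|^2\big)-\frac{\|\mathbf m\|^2}{2\Lambda}+J-O(\eta Q),$$
where $J=\theta I_0+\mu(I_1-I_0)+(I_2-I_1)$. By the Cauchy–Schwarz inequality, $\lambda_1\|\mathbf m_1\|^2+\lambda_2\|\mathbf m_2\|^2\ge\|\mathbf m-\mathbf S\|^2/\Lambda$. Hence, with $c=\langle\mathbf S,\mathbf m\rangle=\langle\mathbf S,\tilde{\mathbf Y}\rangle$,
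$$L\ge\frac{Q-2c}{2\Lambda}+J-O(\eta Q).\tag{12}$$

*Step 3: The causal input is nearly predictable.* Let $U_t=\mathbb E[V_{2,t}|W_2,S^{t-1}]$, so that $\mathbb ES_tU_t=0$. By causality, $V_{2,t}$ is a function of $(W_2,S^t)$. Therefore
$$\mathbb E[Y_t|W_2,S^t]=V_{2,t}+\mathbb E[m_t|S^t].$$
With $\Delta_t=\mathbb E[Y_t|W_2,S^t]-\mathbb E[Y_t|W_2,S^{t-1}]$, this gives $\|\mathbf V_2-\mathbf U\|\le\|\boldsymbol\Delta\|+\|\mathbf m\|$.

By (10), the time averages of $I(S_t;Y_t|W_2,S^{t-1})$ and of $D(P_{Y_t}\|\mathcal N(0,M))$ are $O(Q)$. Lemma 1, with $v=M$ and $A^2=4M\log(1/Q)$, then gives $\|\boldsymbol\Delta\|^2=O(Q\log(1/Q))$. In particular,
$$\|\mathbf V_2-\mathbf U\|=O(\eta).\tag{13}$$

*Step 4: Reduction to estimating $\mathbf V_2$.* Let $\Pi_0$ and $\Pi_1$ denote conditional expectation given $(\tilde{\mathbf Y},\mathbf S)$ and $(\tilde{\mathbf Y},\mathbf S,W_j)$, respectively. In Step 5 we find constants $k_0,k_1\ge0$ such that
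$$\|\Pi_0\mathbf V_2\|^2\le k_0+O(\eta),\qquad\|\Pi_1\mathbf V_2\|^2\le k_1+O(\eta).\tag{14}$$
Given these, denote
$$\Xi=\big(\tfrac1\theta-\tfrac1\mu\big)k_0+\big(\tfrac1\mu-1\big)k_1+P_2,\qquad a=\frac{P_2}{\theta\,\Xi},\qquad\boldsymbol\zeta=\tilde{\mathbf Y}-a\mathbf U .$$
Note that $\langle\mathbf S,\boldsymbol\zeta\rangle=c$. Apply Lemma 2 to $S_t$ and $\zeta_t$, with $H_0=(\tilde{\mathbf Y},S^{t-1})$, $H_1=(H_0,W_j)$ and $H_2=(H_0,W)$. By the chain rule, the information terms average over $t$ to $J$. Conditioning on all of $\mathbf S$ can only increase the second moments in the lemma. So the Cauchy–Schwarz inequality over $t$ gives $c^2\le2QJ\bar\Phi$, where
$$\bar\Phi=\big(\tfrac1\theta-\tfrac1\mu\big)\|\Pi_0\boldsymbol\zeta\|^2+\big(\tfrac1\mu-1\big)\|\Pi_1\boldsymbol\zeta\|^2+\|\boldsymbol\zeta\|^2 .$$

By (13), replacing $\mathbf U$ with $\mathbf V_2$ changes $\bar\Phi$ by $O(\eta)$. Moreover, $\Pi_0$ and $\Pi_1$ fix $\tilde{\mathbf Y}$, while $\|\tilde{\mathbf Y}\|^2=M+O(\eta)$ and $\langle\tilde{\mathbf Y},\mathbf V_2\rangle=p_2$. Thus
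$$\bar\Phi\le\frac{M-2aP_2}\theta+a^2\Xi+O(\eta)=\Lambda-\frac{P_2^2}{\theta^2\Xi}+O(\eta).$$
From $c^2\le2QJ\bar\Phi$ we get $c/\Lambda\le J+Q\bar\Phi/(2\Lambda^2)$. Substituting in (12) and using $\theta\Lambda=M$,
$$L\ge\frac{P_2^2}{2M^2\,\Xi}\,Q-O(\eta Q).\tag{15}$$

*Step 5: The constants in (14).* First let $\mu=1$, so that $\theta=\frac12$, and take $k_1=P_2$. Lemma 3, applied given $\mathbf S$, shows that $\langle\Pi_0\mathbf V_1,\Pi_0\mathbf V_2\rangle\ge0$. Together with (11), this gives
$$\|\Pi_0\mathbf V_2\|^2\le\langle\Pi_0\mathbf V_2,\Pi_0\mathbf V\rangle=\langle\mathbf V_2,\Pi_0\mathbf V\rangle=\frac{PP_2}M+O(\eta).$$
So $k_0=PP_2/M$ and $\Xi=P_2(1+2P)/M$. The coefficient in (15) is then $\ell_{i,1}$.

Now let $\mu<1$. Put $\mathbf O=\mathbf V+\mathbf Z_N$ and $\mathbf O_i=\mathbf V_i+\mathbf Z_N$. Write $\approx$ for equality up to a vector of norm $O(\eta)$. The operator $\Pi_1$ conditions on $(\mathbf O_i,\mathbf S,W_j)$, and $W_j$ is independent of $(\mathbf V_i,\mathbf Z_N,\mathbf S)$. Hence (11) gives
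$$\Pi_0\mathbf Z_N\approx\frac{\mathbf O}M,\qquad\Pi_1\mathbf Z_N\approx\frac{\mathbf O_i}{M_i},\qquad\Pi_1\mathbf V_i\approx\frac{P_i}{M_i}\mathbf O_i .$$
As $\Pi_0\Pi_1=\Pi_0$, the first two relations imply $\Pi_0\mathbf O_i\approx(M_i/M)\mathbf O$. Since $\mathbf V_i=\mathbf O_i-\mathbf Z_N$ and $\mathbf V_j=\mathbf O-\mathbf O_i$, we obtain $\Pi_0\mathbf V_k\approx(P_k/M)\mathbf O$ for both users.

So $k_0=P_2^2/M$. We may take $k_1=P_2$ if $i=1$, and $k_1=P_2^2/M_2$ if $i=2$. In both cases
$$\frac{M^2\Xi}{P_2^2}=\frac{M^2}{P_2^2}\Big(\frac{k_0}\theta+\frac{k_1-k_0}\mu+P_2-k_1\Big)=\Lambda+\Gamma_i ,$$
and the coefficient in (15) is $\ell_{i,\mu}$. ∎

*Remarks:*

1) The coefficient $\ell_{i,\mu}$ is discontinuous at $\mu=1$. Its limit as $\mu\uparrow1$ is the second row of the table, which is strictly larger than $\ell_{i,1}$. Thus simultaneous transmission is first-order optimal for each fixed pair of unequal weights, but time division beats it for the sum rate.

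2) Accordingly, the error term in Theorem 1 is not uniform in $\mu$. The theorem does not give the first-order loss at every point of the dominant face.

*III-C) Multiple access writing on DTC:*

For $Q<\min(P_1,P_2)$, let $\mathcal R_{\rm lin}$ be the union over $(\beta_1,\beta_2)\in[0,1]^2$ of the nonnegative rate pairs satisfying
$$\sum_{k\in\mathcal A}R_k\le\frac12\log\Big(1+\frac{\sum_{k\in\mathcal A}(P_k-\beta_k^2Q)}{1+(1-\beta_1-\beta_2)^2Q}\Big),\qquad\emptyset\ne\mathcal A\subseteq\{1,2\}.\tag{16}$$
This region is achievable for the multiple access DTC [12, Theorem 3].

For the converse, we replace the residual interference by an independent copy. We need two published facts, in which $\mathcal W$ is the quadratic Wasserstein distance and $\gamma=\mathcal N(0,1)$.

- Talagrand's inequality [18] states that $\mathcal W^2(\pi,\mathcal N(0,Q))\le2Q\,D(\pi\|\mathcal N(0,Q))$.
- Let $\pi,\pi'$ have finite second moments. Let $\pi_s$ be the law of $e^{-s}A+\sqrt{1-e^{-2s}}\,G$, for independent $A\sim\pi$ and $G\sim\gamma$. The regularization estimate for this gradient flow [19, Theorems 4.0.4 and 11.2.8] states that, for $s>0$,
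$$D(\pi_s\|\gamma)\le D(\pi'\|\gamma)+\mathcal W^2(\pi,\pi')/(2s).\tag{17}$$

*Lemma 4:* Let $S\sim\mathcal N(0,Q)$, let $\xi$ be square-integrable, and let $H$ be arbitrary. Let $S'\sim\mathcal N(0,Q)$ and $G\sim\gamma$ be independent of each other and of $(S,\xi,H)$. Write $D_u(\cdot)=\mathbb E\,D(P_{\cdot|H}\|\mathcal N(0,u))$. For real $r$ and $0<\sigma^2\le u$,
$$D_{u+\sigma^2}(\xi+rS+\sigma G)\le D_u(\xi+rS')+\frac{4r^2Q}{\sigma^2}I(S;\xi,H).$$
The same holds with $S$ and $S'$ interchanged in the two divergences.

*Proof:* Couple $S$ optimally to $\mathcal N(0,Q)$, given $(\xi,H)$. By Talagrand's inequality, the laws of $\xi+rS$ and $\xi+rS'$ given $H$ have average squared distance at most $2r^2Q\,I(S;\xi,H)$. Divide both variables by $\sqrt u$. Apply (17) given $H$, in either order, with $2s=\log(1+\sigma^2/u)\ge\sigma^2/(2u)$. ∎

*Theorem 2:* For fixed $P_1,P_2>0$, there are $\kappa,Q_0>0$ such that, for $0<Q<Q_0$, the capacity region $\mathcal C$ of the multiple access DTC satisfies
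$$\mathcal R_{\rm lin}\subseteq\mathcal C\subseteq\mathcal R_{\rm lin}+[0,e^{-\kappa/Q}]^2 .$$

*Proof:* Let $P_{\mathcal A}=\sum_{k\in\mathcal A}P_k$. Up to an additive constant, the right side of (16) is
$$-\frac Q{2(1+P_{\mathcal A})}\Big[\sum_{k\in\mathcal A}\beta_k^2+P_{\mathcal A}(1-\beta_1-\beta_2)^2\Big]+O(Q^2)$$
in $C^2([0,1]^2)$. The bracket has a positive definite Hessian. So for small $Q$ these functions are concave, and $\mathcal R_{\rm lin}$ is convex. It is also compact and closed under decreasing the rates.

By symmetry, it suffices to bound (1), for $(i,j)=(1,2)$, by $\max_{\mathcal R_{\rm lin}}(R_1+\mu R_2)+e^{-\kappa/Q}$, uniformly in $\mu\in(0,1]$. In this proof, all constants depend only on $P_1,P_2$.

*Step 1: The reference scheme.* Assume $Q\le\frac12\min(1,P_1,P_2)$. For $(\beta_1,\beta_2,r)$ in the probability simplex, put
$$N=1+r^2Q,\qquad v_1=N+P_1-\beta_1^2Q,\qquad v=v_1+P_2-\beta_2^2Q,$$
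$$l_1=\frac{1-\mu}{v_1}+\frac\mu v,\qquad l_2=\frac\mu v,\qquad l_0=\frac1N-l_1 .$$
Here $l_0\ge1/N-1/v_1$ is bounded below by a positive constant. Map each point of the simplex to the normalization of $(1/l_1,1/l_2,1/l_0)$. By Brouwer's theorem, this map has a fixed point, which we use from now on. It satisfies
$$l_1\beta_1=l_2\beta_2=l_0r,\qquad\text{and hence}\quad r\le C_0\mu\tag{18}$$
for a constant $C_0$. A corner of the corresponding pentagon (16) has weighted rate
$$F_0=\tfrac{1-\mu}2\log\frac{v_1}N+\tfrac\mu2\log\frac vN .$$

*Step 2: Single-letter variables.* Let $t$ be an independent uniform time index. Put $T=(t,S^{t-1})$ and $K=Y_{t+1}^n$, and drop the subscript $t$ from the other variables. Then $S$ is independent of $(T,W)$, and $Z$ is independent of $(S,K,T,W)$. For $B\in\{\emptyset,W_2,W\}$, the Csiszár sum identity [17] gives
$$\tfrac1nh(\mathbf Y|B)=h(Y|K,T,B)+I(S;K|T,B).\tag{19}$$

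Let $\tilde X_k=X_k+\beta_kS$ and $\tilde X=\tilde X_1+\tilde X_2$, so that $Y=\tilde X+rS+Z$. By causality, $\tilde X$ is a function of $(S,T,W)$. Denote
$$\Delta=\tilde X-\mathbb E[\tilde X|T,W],\quad d=\mathbb E\Delta^2,\quad c_k=\mathbb ES\tilde X_k,\quad c=c_1+c_2=\mathbb ES\Delta .$$
For independent $Z_u\sim\mathcal N(0,u)$, let
$$b(u)=I(S;\tilde X+Z_u,K|T,W)=I(S;K|T,W)+I(\Delta;\Delta+Z_u|K,T,W),$$
and put $b=b(N)$. The function $b(u)$ is nonincreasing in $u$ and concave in $1/u$. Since $N\le\frac32$, it follows that $b(u)\le3b$ for $u\ge\frac12$. For some $0<\sigma^2\le\frac12$, to be chosen later, denote
$$\mathcal E=\sigma^2d+12r^2Qb/\sigma^2 .$$

*Step 3: A lower bound on $h(\mathbf Y|W)$.* Apply Lemma 4 with $H=(K,T,W)$, $\xi=\Delta+Z_{1-\sigma^2}$ and $u=N-\sigma^2$. Here $I(S;\xi,H)\le3b$, and
$$h(Y|H)=\tfrac12\log2\pi eN+\frac{d+2rc}{2N}-D_N(\xi+rS+\sigma G),$$
$$D_u(\xi+rS')=\frac d{2u}-I(\Delta;\Delta+Z_u|H).$$
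Using (19), $b(u)\ge b$ and $\frac1{2u}-\frac1{2N}\le\sigma^2$, we get
$$\tfrac1nh(\mathbf Y|W)\ge\tfrac12\log2\pi eN+\frac{rc}N+b-\mathcal E.\tag{20}$$

*Step 4: Upper bounds on the other entropies.* Let $g_k=\mathbb E[\tilde X_k|S,T]$ and $q_k=\mathbb E(\tilde X_k-g_k)^2$. Put $(v_B,q_B)=(v_1,q_1)$ for $B=W_2$, and $(v_B,q_B)=(v,q_1+q_2)$ for $B=\emptyset$. In either case take
$$H=(K,T,B),\qquad\xi=\tilde X-\mathbb E[\tilde X|T,B]+Z,\qquad\xi'=\xi+rS'+\sigma G .$$
The conditional mean $\delta=\mathbb E[\xi|S,T,B]$ equals $\mathbb E[\Delta|S,T,B]$, so $\mathbb E\delta^2\le d$. The two inputs are independent given $(S,T)$, and therefore
$$h(Y|H)=\tfrac12\log2\pi ev_B+\frac{q_B+N-v_B+2rc+\mathbb E\delta^2}{2v_B}-D_{v_B}(\xi+rS).$$

Since $I(S;\xi,H)\le b(1)\le3b$, Lemma 4 gives
$$D_{v_B}(\xi+rS)\ge D_{v_B+\sigma^2}(\xi')-12r^2Qb/\sigma^2 .$$
A law with mean $x$ has divergence at least $x^2/(2u)$ from $\mathcal N(0,u)$. Applying this given $(S,H)$, followed by Jensen's inequality,
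$$D_{v_B+\sigma^2}(\xi')\ge\frac{\mathbb E\delta^2}{2(v_B+\sigma^2)}-I(S;\xi'|H).$$
Also, $I(S;\xi'|H)+I(S;K|T,B)\le b(N+\sigma^2)\le b$. Combining these bounds with (19),
$$\tfrac1nh(\mathbf Y|B)\le\tfrac12\log2\pi ev_B+\frac{q_B+N-v_B+2rc}{2v_B}+b+\mathcal E.\tag{21}$$
Finally, with $D_Y=D(P_Y\|\mathcal N(0,v))$,
$$\tfrac1nh(\mathbf Y)\le h(Y)=\tfrac12\log2\pi ev+\frac{q_1+q_2+N-v+2rc+\mathbb E(g_1+g_2)^2}{2v}-D_Y.\tag{22}$$

*Step 5: Combining the bounds.* The power constraints read
$$q_k-(P_k-\beta_k^2Q)\le2\beta_kc_k-\mathbb Eg_k^2 .$$
In (1), use (21) with weight $1-\mu$ for $B=W_2$ and with weight $\mu/2$ for $B=\emptyset$. Use (22) with weight $\mu/2$, and subtract (20). The result is
$$F\le F_0+\sum_k(l_k\beta_k-l_0r)c_k+\Big[\frac\mu{4v}\mathbb E(g_1+g_2)^2-\frac12\sum_kl_k\mathbb Eg_k^2\Big]-\frac\mu2(b+D_Y)+2\mathcal E .$$
The first sum vanishes by (18). The bracket is nonpositive, because $l_1,l_2\ge\mu/v$.

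Choose $\sigma^2=C_1\mu Q$ with $C_1=96C_0^2$, which is at most $\frac12$ for small $Q$. Then $24r^2Q/\sigma^2\le\mu/4$ by (18), so
$$F\le F_0+\mu\big[2C_1Qd-\tfrac14(b+D_Y)\big].\tag{23}$$

It remains to bound $d$. Apply (5) to $Y^0=Y-rS=\tilde X+Z$, with $H=(T,W)$ and threshold $2A$. Its left side is $d$, and $I(S;Y^0|T,W)\le3b$. Moreover,
$$\mathbb E[(Y^0)^2;|Y^0|>2A]\le4\,\mathbb E[Y^2;|Y|>A]+4\,\mathbb E[(rS)^2;|rS|>A].$$
Applying (6) to both terms, and using $r^2Q\le v$, gives
$$d\le48A^2b+32vD_Y+96v\,e^{-A^2/(4v)} .$$
Take $A^2=1/(384C_1Q)$, and let $Q$ be so small that $256C_1Q(M+1)\le1$. Since $v\le M+1$, the terms in $b$ and $D_Y$ are absorbed in (23). This leaves $F\le F_0+e^{-\kappa/Q}$ with $\kappa=1/(1536C_1(M+1))$. ∎

*Remarks:*

1) For weak interference, nonlinear strategies, power control and the block-Markov cooperation of [10] can together enlarge the region of [12, Theorem 3] by at most an exponentially small amount. We do not claim that the gain is zero.

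2) By Theorem 2, the sum-rate loss with two causal users is $\frac{PQ}{2(1+P)(1+2P)}+O(Q^2)$. Comparing with Theorem 1, noncausal knowledge at transmitter-1 removes exactly the fraction $P_1/P$ of the first-order loss.

## References

[1] C. E. Shannon, "Channels with side information at the transmitter," *IBM J. Res. Dev.*, vol. 2, 1958.

[2] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, 1980.

[3] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[4] F. M. J. Willems, "On Gaussian channels with side information at the transmitter," *Proc. 9th Symp. Inf. Theory in the Benelux*, 1988.

[5] U. Erez, S. Shamai and R. Zamir, "Capacity and lattice strategies for canceling known interference," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[6] Y.-H. Kim, A. Sutivong and S. Sigurjónsson, "Multiple user writing on dirty paper," *Proc. IEEE ISIT*, 2004.

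[7] S. P. Kotagiri and J. N. Laneman, "Multiaccess channels with state known to some encoders and independent messages," arXiv:cs/0607102.

[8] W. Yang, Y. Liang, S. Shamai and H. V. Poor, "State-dependent Gaussian multiple access channels: New outer bounds and capacity results," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[9] A. Zaidi, P. Piantanida and S. Shamai, "Capacity region of multiple access channel with states known noncausally at one encoder and only strictly causally at the other encoder," arXiv:1201.3278.

[10] A. Lapidoth and Y. Steinberg, "The multiple-access channel with causal side information: Common state," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[11] A. Lapidoth and B. Ni, "Rates and nearly-lossless state over a multi-access channel with causal state information," arXiv:2610.41860.

[12] R. Khosravi-Farsani, B. Akhbari and M. R. Aref, "Achievable rate regions for dirty tape channels and 'joint writing on dirty paper and dirty tape'," arXiv:1004.2616.

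[13] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[14] M. Peleg, A. Sanderovich and S. Shamai, "On extrinsic information of good binary codes operating over Gaussian channels," *Eur. Trans. Telecommun.*, vol. 18, 2007.

[15] J. Ginibre, "General formulation of Griffiths' inequalities," *Commun. Math. Phys.*, vol. 16, 1970.

[16] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[17] A. El Gamal and Y.-H. Kim, *Network Information Theory*, Cambridge University Press, 2011.

[18] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[19] L. Ambrosio, N. Gigli and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, 2008.
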